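# The Cost of a Single Score in Conditional Difference Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh and Rudin predict whether a treatment effect is positive, neutral or negative by thresholding one kernel score at $-1$ and $1$. We determine the worst-case cost of using a single score when both potential outcomes are noiseless halfspaces with small margin $\gamma$, in dimension $d\ge3\gamma^{-3}$. Two linear support vector machines solve this problem from polynomially many observations. An error-free single score needs $e^{\Omega(1/\gamma)}$ features, however they are chosen and with no constraint on its coefficients. This exponent is tight when $d$ is polynomial in $1/\gamma$. For the best rotation-invariant kernel we find the exact tradeoff between norm and three-way error: with norm $\exp(\gamma^{-\alpha})$, $0<\alpha<1$, the worst-case error tends to $(1-\alpha)/(3-2\alpha)$. The minimax support vector machine obeys the same lower bound with up to $\exp(\gamma^{-\alpha})$ observations, for every rotation-invariant kernel and every positive regularization parameter.

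## 1 Introduction

A physician considering a drug may want to know which patients it helps, which it harms, and which it leaves unaffected. With binary outcomes, one can fit a classifier to each arm of a trial and compare the two predicted outcomes. Alternatively, one can fit a single real-valued score and cut it at two thresholds.

Goh and Rudin [1] develop the second approach. They bound a conditional-difference loss by the larger of a treatment loss and a control loss, and minimize this bound with a kernel support vector machine (SVM). Since a maximum is smaller than a sum, they argue that the single model should be more accurate. Their experiments often favor two models, and they note the lack of a theoretical principle behind using two SVMs.

This work shows how far the single-score approach can be improved by changing the kernel, the surrogate or the tuning. We take each potential outcome to be a noiseless halfspace with margin $\gamma$, in dimension $d\ge3\gamma^{-3}$. Two linear SVMs then have expected error $O(1/(\gamma^2n))$ from $n$ observations. For a single score, we prove the following worst-case results.

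1) For every kernel, the minimax surrogate can be nearly vacuous until the norm is exponential in $1/\gamma$.

2) For every feature map, error-free three-way prediction needs $e^{\Omega(1/\gamma)}$ features, and $de^{O(1/\gamma)}$ features suffice. The score is not required to clear its thresholds by any margin.

3) For the best rotation-invariant kernel, the error attainable with norm $\exp(\gamma^{-\alpha})$ tends to exactly $(1-\alpha)/(3-2\alpha)$. The Gaussian kernel attains this curve.

4) With any rotation-invariant kernel, the minimax SVM cannot beat this curve from $\exp(\gamma^{-\alpha})$ observations, however weakly it is regularized.

The choice between one model and two is much studied for conditional average effects [2]. Kallus [3] classifies responders under monotonicity, where a single threshold is enough. Our lower bounds come from asking one function to respect two thresholds.

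One line of work that looks close to ours concerns sign-rank. The units who benefit form an intersection of two halfspaces. The lower bound of Bun, Mande and Thaler [4] therefore implies that $\exp(\Omega(\log^2(1/\gamma)))$ features are needed, and Bun and Juvekar [5] recently showed that unbounded-error communication is not closed under intersection. However, an intersection of two margin-$\gamma$ halfspaces is the sign of a polynomial of degree $O(\log(1/\gamma))$ [6, 7]. When $d$ is polynomial in $1/\gamma$, arguments that treat the thresholds separately thus stop at $\exp(O(\log^2(1/\gamma)))$. Our bound is exponential. In matrix terms it concerns the generalized round-rank of [8].

The closest work in technique is that of Daniely, Linial and Shalev-Shwartz [9], on convex surrogates for learning one halfspace with adversarial label noise. Their bounds reach complexity $\exp(o(\gamma^{-2/7}))$ for kernels and $\exp(o(\gamma^{-1/8}))$ for finite feature maps. Our first result follows their plan, with neutral units taking the role of noise. The second and third concern noiseless data and apply to all scores in the class, whether or not they minimize a surrogate.

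## 2 Problem Setting

Covariates lie on the unit sphere $\mathbb S\subset\mathbb R^d$. For $a,b\in\mathbb S$, let
$$\mathcal X_{a,b}=\{x\in\mathbb S:\ |\langle a,x\rangle|\ge\gamma,\ |\langle b,x\rangle|\ge\gamma\}.$$
A **$\gamma$-separable population** consists of a pair $(a,b)$ and a distribution of $X$ on $\mathcal X_{a,b}$. Its potential outcomes and treatment effect are
$$Y^T=\operatorname{sign}\langle a,X\rangle,\qquad Y^C=\operatorname{sign}\langle b,X\rangle,\qquad \tau=(Y^T-Y^C)/2.$$
Observations are independent. Treatment is assigned by a fair coin, so the density ratio in [1] equals one.

A score $h$ predicts $[h]=1$ where $h\ge1$, $[h]=-1$ where $h\le-1$, and $[h]=0$ elsewhere. Its **three-way error** is
$$\operatorname{err}(h)=\mathbb P([h(X)]\ne\tau).$$
This is the expected loss $l_{0-1}$ of [1], applied to the prediction $[h]$. Applied to a raw score, that loss does not measure three-way accuracy. For example, $\langle a-b,x\rangle/3$ has zero loss while declaring everyone neutral. Our results concern the three-way task, and do not say that the binary decision of whom to treat is hard.

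With the hinge loss $l(z)=(1+z)_+$, the minimax surrogate of [1] is
$$R(h)=\max\big(\mathbb E\,l(-h(X)Y^T),\ \mathbb E\,l(h(X)Y^C)\big).$$

A **kernel** is a positive semidefinite function $K$ on $\mathbb S\times\mathbb S$ with $K(x,x)\le1$. As in [1], the intercept is not penalized, so the scores of norm at most $B$ are
$$\mathcal F_K(B)=\{w_0+g:\ w_0\in\mathbb R,\ \|g\|_K\le B\}.$$
We call $K$ **rotation-invariant** if it is a continuous function of $\langle x,x'\rangle$. After scaling, this covers the linear, polynomial and radial basis function kernels of [1].

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 A Lower Bound on the Surrogate Loss

**Theorem 1.** *There is $c>0$ such that the following holds for $0<\eta<1$, $\gamma\le c\eta$ and $d\ge3\gamma^{-3}$. For every kernel $K$, there is a $\gamma$-separable population with neutral fraction $\eta$ on which $R(\tau)=\eta$, but*
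$$R(h)\ge1-\eta\qquad\text{for all }h\in\mathcal F_K(e^{c\eta/\gamma}).$$

The theorems and the corollary below are proved in the appendix.

Since $R(0)=1$, the whole class barely improves on the zero score. Another convex surrogate does not help. Any convex loss admitted in [1] is at least $(1+sz)_+$, where $s$ is a subgradient at zero. The lower bound therefore carries over with the norm divided by $|s|$.

**Corollary 1.** *Let $\gamma$ be sufficiently small and $d\ge3\gamma^{-3}$. The least $B$ for which some class $\mathcal F_K(B)$ contains an error-free score for every $\gamma$-separable population is $e^{\Theta(1/\gamma)}$.*

## 4 The Number of Features

A norm bound leaves open the use of few features with enormous coefficients. Let $D(\gamma,d)$ be the least dimension of a linear space of functions on $\mathbb S$ that contains, for every $(a,b)$, a score with $[h]=\tau$ on $\mathcal X_{a,b}$.

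**Theorem 2.** *For sufficiently small $\gamma$ and $d\ge3\gamma^{-3}$,*
$$e^{c/\gamma}\le D(\gamma,d)\le d\,e^{C/\gamma}.$$

Two separately thresholded scores need only the $d$ original coordinates. Letting the two thresholds of a single score depend on $(a,b)$ saves at most one dimension, because an affine change of the score returns them to $\pm1$.

## 5 The Exact Tradeoff Between Norm and Error

We now allow a constant fraction of mistakes. Define
$$\mathcal E(B)=\inf_K\ \sup_{\text{populations}}\ \inf_{h\in\mathcal F_K(B)}\operatorname{err}(h),$$
where the kernels are rotation-invariant and the populations are $\gamma$-separable.

**Theorem 3.** *Fix $0<\alpha<1$. As $\gamma\to0$, uniformly in $d\ge1/\gamma$,*
$$\mathcal E\big(\exp(\gamma^{-\alpha})\big)\longrightarrow\varepsilon(\alpha):=\frac{1-\alpha}{3-2\alpha}.$$
*One population $P^*$, depending only on $\alpha,\gamma,d$, gives the lower bound for all rotation-invariant kernels. The kernel $e^{-\|x-x'\|^2/2}$ gives the upper bound.*

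The formula has a simple interpretation. In $P^*$, the helped and harmed units sit close to the intersection of the two decision boundaries. The neutral units are spread evenly over the logarithmic scales of distance from that intersection. A score of the given norm must give up the helped units, the harmed units, or a fraction $1-\alpha$ of the neutral units. These three options cost the same when each costs $\varepsilon(\alpha)$.

## 6 Conditional Difference SVM

The algorithm of [1] returns a minimizer $\hat h=\hat w_0+\hat g$ of $\hat R(w_0+g)+\lambda\|g\|_K^2$. Here $\hat R$ replaces the two expectations in $R$ by averages over the two arms, with an empty average taken to be zero. Theorem 3 does not cover extremely small $\lambda$, but the next result does.

**Theorem 4.** *Fix $0<\alpha<1$, and let $d\ge1/\gamma$ and $B=\exp(\gamma^{-\alpha})$. Draw $n\le B$ observations from $P^*$. With probability $1-o(1)$ as $\gamma\to0$, simultaneously for all rotation-invariant kernels, all $\lambda>0$ and all minimizers,*
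$$\operatorname{err}(\hat h)\ge\varepsilon(\alpha)-o(1).$$
*On the same event, the bound holds with $\pm1$ replaced by any two thresholds at least $1/B$ apart.*

Because the statement is simultaneous, it covers cross validation over these choices. Taking $\alpha$ small shows that polynomially many observations leave worst-case error at least $1/3-o(1)$. A classical bound gives the comparison with two models.

**Proposition 1.** *Fit a hard-margin linear SVM through the origin to each arm, and predict half the difference of the two predicted signs. On every $\gamma$-separable population, the expected three-way error is at most $4/(\gamma^2(n+1))$.*

*Proof.* With $j$ examples of unit norm and margin $\gamma$, this SVM has expected error at most $1/(\gamma^2(j+1))$ [10, Chapter 10]. For $j\sim\mathrm{Bin}(n,1/2)$ we have $\mathbb E[1/(j+1)]\le2/(n+1)$. Add the errors of the two arms. ∎

## 7 Discussion

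A tighter surrogate bound need not give a more accurate classifier. For separable outcomes in high dimension, requiring one score to serve two thresholds can cost an exponential factor. The benefit of two models comes from thresholding before subtracting, since the difference of two raw kernel scores is again a single score.

These are worst-case results. Theorem 2 concerns error-free prediction, and we do not know whether the curve of Theorem 3 holds for kernels that are not rotation-invariant. The upper bound in Theorem 3 shows that good scores exist. We do not claim that the minimax SVM finds them.

## References

[1] S. T. Goh and C. Rudin. A minimax surrogate loss approach to conditional difference estimation. arXiv:1803.03769, 2018.

[2] S. Künzel, J. Sekhon, P. Bickel and B. Yu. Metalearners for estimating heterogeneous treatment effects using machine learning. *PNAS*, 2019.

[3] N. Kallus. Classifying treatment responders under causal effect monotonicity. *ICML*, 2019.

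[4] M. Bun, N. Mande and J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

[5] M. Bun and M. Juvekar. UPP$^{cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[6] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[7] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.

[8] P. Pezeshkpour, C. Guestrin and S. Singh. Compact factorization of matrices using generalized round-rank. arXiv:1805.00184, 2018.

[9] A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[10] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[11] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[12] J. Garnett and D. Marshall. *Harmonic Measure*. Cambridge, 2005.

[13] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

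[14] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Computing*, 2011.

[15] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[16] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

[17] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

# Appendix

## A. Analytic Tools

For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Let $g$ be a real univariate polynomial of degree at most $j$, with $|g|\le1$ on a subset of $[-1,1]$ of measure at least $\delta$. The Remez inequality gives $|g|\le(8/\delta)^j$ on $[-1,1]$. Bernstein's growth bound extends this to the unit circle at the cost of a factor $(1+\sqrt2)^j$; see [11] for both. Cauchy's estimate then gives
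$$\|g\|_1\le(40/\delta)^j.\tag{1}$$

**Lemma 1.** *For $0<r\le1$, there is an odd polynomial $\sigma_r$ of degree $O(1/r)$, nondecreasing on $\mathbb R$, with $\sigma_r(r)\ge3/4$ and $\sigma_r(1)=1$.*

*Proof.* Let $j$ be the least odd integer at least $10/r$, and let $T_j$ be the Chebyshev polynomial. Put $\sigma_r(t)=A^{-1}\int_0^t(T_j(y)/y)^2\,dy$, where $A$ makes $\sigma_r(1)=1$. For $0\le y\le1/j$ we have $|T_j(y)|=\sin(j\arcsin y)\ge2jy/\pi$, so $A\ge4j/\pi^2$. Hence $1-\sigma_r(r)\le1/(rA)<1/4$. ∎

It follows that
$$h^*(x)=\sigma_\gamma(\langle a,x\rangle)-\sigma_\gamma(\langle b,x\rangle)\tag{2}$$
satisfies $\tau h^*\ge3/2$ where $\tau\neq0$, and $|h^*|\le1/4$ where $\tau=0$.

For $E\subset\mathbb R$, write $\operatorname{len}(E)=\frac12\int_Edt/|t|$. The next lemma is a two-sided form of Beurling's harmonic measure estimate [12]. We give a direct proof.

**Lemma 2.** *Let $f$ be holomorphic near the closed unit disc, with $|f|\le e^L$ on the disc and $L>0$. Suppose $|f|\le1$ on a compact set $E\subset\{t\in\mathbb R:2\rho\le|t|\le1/2\}$, where $0<\rho<1/4$. Then*
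$$\log|f(z)|\le17Le^{-\operatorname{len}(E)}\qquad\text{for }|z|\le\rho.$$

*Proof.* Off $E$, define
$$W(z)=\frac12\int_E\frac{\operatorname{sign}t}{t-z}\,dt,\qquad F=e^{-W}.$$
We have $|\operatorname{Im}W|\le\frac12\int_E|\operatorname{Im}z|\,|t-z|^{-2}dt\le\pi/2$, so $\operatorname{Re}F\ge0$. On the unit circle $|W|\le1$, so $\operatorname{Re}F\ge e^{-1}\cos1>1/6$.

Thus $\log|f|-6L\operatorname{Re}F$ is subharmonic on the open disc minus $E$, with nonpositive upper limit at every boundary point. By the maximum principle it is nonpositive.

Finally, $W(0)=\operatorname{len}(E)$, and for $|z|\le\rho$,
$$|W(z)-W(0)|\le\frac12\int_{|t|\ge2\rho}\frac{2\rho}{t^2}\,dt=1.$$
So $|F(z)|\le e^{1-\operatorname{len}(E)}$, and $6e<17$. ∎

The lower bounds all use two points and a double cone in the $(u,v)$ plane:
$$p_\pm=\pm(6\gamma,-6\gamma),\qquad \mathcal N=\{(t,st):\ 12\gamma\le|t|\le\tfrac12,\ \tfrac12\le s\le1\}.$$
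They will correspond to helped, harmed and neutral units. Write $\Delta G=G(p_+)-G(p_-)$. The *bidisc* is $\{(u,v)\in\mathbb C^2:|u|,|v|\le1\}$. The next proof uses a classical device, associated with Sibony and Wong, to pass from many lines to all directions.

**Lemma 3.** *Let $G$ be holomorphic near the bidisc and real at real points, with $|G|\le e^L$ on the bidisc and $L>0$. For $0<\rho<1/4$, put*
$$E_s=\{t\in\mathbb R:\ 2\rho\le|t|\le\tfrac12,\ |G(t,st)|\le1\}.$$
*Suppose $\operatorname{len}(E_s)\ge\log(17L)$ for a set of $s\in[1/2,1]$ of measure at least $\delta$. If $\gamma\le c\delta\rho$, then $|\Delta G|\le C\gamma/(\delta\rho)$.*

*Proof.* Write $G(z,sz)=\sum_jg_j(s)z^j$, where $g_j$ is a real polynomial of degree at most $j$. For the given slopes, Lemma 2 bounds $|G(z,sz)|$ by $e$ on $|z|\le\rho$. Cauchy's estimate gives $|g_j(s)|\le e\rho^{-j}$. By (1), $|g_j(-1)|\le e(40/(\delta\rho))^j$. Therefore
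$$|\Delta G|\le2e\sum_{j\ge1}\big(240\gamma/(\delta\rho)\big)^j\le C\gamma/(\delta\rho).\qquad∎$$

**Lemma 4.** *Let $\mathcal G_B$ be the set of real polynomials $G=w_0+G_0$ with $w_0\in\mathbb R$ and $|G_0|\le B$ on the bidisc. If $B\ge1$ and $L=\log(1+2B)\le c/\gamma$, then every $G\in\mathcal G_B$ satisfies*
$$|\Delta G|\le C\gamma L\,\big(1+\max_{\mathcal N}|G|\big).$$

*Proof.* Put $A=1+\max_{\mathcal N}|G|$. On the bidisc, $|G|\le A+2B\le Ae^L$. Apply Lemma 3 to $G/A$ with $\delta=1/2$ and $\rho=1/(68L)\ge6\gamma$. Each $E_s$ is all of $\{2\rho\le|t|\le1/2\}$, so $\operatorname{len}(E_s)=\log(17L)$. ∎

## B. Proof of Theorem 1 and Corollary 1

### 1. Averaging over a family of halfspaces

This symmetrization is in the spirit of [9, 13]. Let $m=\lceil\gamma^{-3}\rceil$, so that $2m+1\le d$. Index rows by $y=(y',y'')$ and columns by $\xi=(\xi',\xi'')$, with all four blocks in $\{-1,1\}^m$. Padding with zeros, define unit vectors
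$$a_y=\tfrac2{\sqrt5}\big(\tfrac{y'}{\sqrt m},0,-\tfrac12\big),\quad b_y=\tfrac2{\sqrt5}\big(0,\tfrac{y''}{\sqrt m},-\tfrac12\big),\quad x_\xi=\tfrac1{\sqrt3}\big(\tfrac{\xi'}{\sqrt m},\tfrac{\xi''}{\sqrt m},1\big).$$
Then $\langle a_y,x_\xi\rangle=\frac2{\sqrt{15}}\big(\langle y',\xi'\rangle/m-\frac12\big)$, and similarly for $b_y$.

For $(u,v)\in[-1,1]^2$, define a distribution $\Pi_{u,v}$ on entries $(y,\xi)$ as follows. The row $y$ is uniform. Independently of $y$, the products $y_i'\xi_i'$ and $y_i''\xi_i''$ are independent signs with means $(1+u)/2$ and $(1+v)/2$, respectively. Both marginals of $\Pi_{u,v}$ are uniform, and $\Pi_{-1,-1}$ is uniform on all entries.

Suppose $|u|,|v|\ge6\gamma$. Call an entry *regular* for $(u,v)$ if $x_\xi\in\mathcal X_{a_y,b_y}$ and its potential outcomes are $(\operatorname{sign}u,\operatorname{sign}v)$. Regularity depends only on the products, so it is independent of $y$. It can fail only if one of the two averages of products deviates from its mean by at least $\gamma$ in the unfavorable direction. By Hoeffding's inequality, this has probability at most
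$$\epsilon_0=2e^{-1/(2\gamma)}.$$

Now consider a matrix $M_{y,\xi}=\langle w(y),\phi(\xi)\rangle$ with $\|w(y)\|\le B$ and $\|\phi(\xi)\|\le1$. Fourier expansion on the cube gives
$$\mathbb E_{\Pi_{u,v}}M=\sum_{I,J\subseteq[m]}\langle\hat w(I,J),\hat\phi(I,J)\rangle\Big(\frac{1+u}2\Big)^{|I|}\Big(\frac{1+v}2\Big)^{|J|}.\tag{3}$$
By Cauchy–Schwarz and Parseval, this polynomial is bounded by $B$ on the bidisc.

### 2. Choosing the neutral units

Let $B=e^{c\eta/\gamma}$. For small enough $c$, Lemma 4 and $\gamma\le c\eta$ give $\Delta G\le\frac\eta2(1+\max_{\mathcal N}|G|)$ on the convex set $\mathcal G_B$.

Write $\max_{\mathcal N}|G|$ as the maximum of $\int G\,d\psi$ over signed measures $\psi$ on $\mathcal N$ of total variation at most one. These measures form a convex weak-star compact set, and both sides of the inequality are now affine in $G$. By the minimax theorem, one $\psi$ works for all $G$. Taking a probability measure $\nu\ge|\psi|$ on $\mathcal N$, we obtain
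$$\Delta G\le\frac\eta2\Big(1+\int|G|\,d\nu\Big)\qquad\text{for all }G\in\mathcal G_B.\tag{4}$$

For each row $y$, define a population $P_y$ with halfspaces $(a_y,b_y)$. Draw $(u,v)$ from $\frac{1-\eta}2(\delta_{p_+}+\delta_{p_-})+\eta\nu$. Then draw $\xi$ from $\Pi_{u,v}$ conditionally on $y$ and on regularity, and set $X=x_\xi$. This population is $\gamma$-separable and has neutral fraction $\eta$, so $R(\tau)=\eta$.

### 3. Bounding the surrogate

Choose any $h_y\in\mathcal F_K(B)$ for each row, and let $G(u,v)=\mathbb E_{\Pi_{u,v}}h_y(x_\xi)$. By (3), $G\in\mathcal G_B$. Conditioning on regularity leaves the mean intercept unchanged, so it changes this expectation by at most $2B\epsilon_0$.

The maximum in $R$ is at least the average of its two terms. The average of the two hinge losses is at least $1-\tau h$ on a non-neutral unit, and at least $(1+|h|)/2$ on a neutral unit. Using Jensen's inequality and then (4),
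$$\begin{aligned}\mathbb E_yR_{P_y}(h_y)&\ge(1-\eta)\Big(1-\frac{\Delta G}2\Big)+\frac\eta2\Big(1+\int|G|\,d\nu\Big)-2B\epsilon_0\\&\ge1-\eta+\frac\eta4-2B\epsilon_0.\end{aligned}$$
For small $c$, we have $B\epsilon_0\le2e^{-1/(4\gamma)}\le8\gamma\le\eta/8$. The average is therefore at least $1-\eta$ for every choice of the $h_y$. Hence some $P_y$ admits no score in $\mathcal F_K(B)$ with $R<1-\eta$. This proves Theorem 1. ∎

### 4. The corollary

An error-free score has $R\le2\eta$. Taking $\eta=1/4$ gives the lower bound.

For the upper bound, use the kernel $1/(2-\langle x,x'\rangle)$ of [14]. Its power series shows that $\langle a,x\rangle^j$ has norm at most $2^{(j+1)/2}$. By (1), the score (2) has norm $e^{O(1/\gamma)}$. ∎

## C. Proof of Theorem 2

### 1. From rank to norm

A correct score may be arbitrarily large on non-neutral units. The following lemma removes this difficulty when such units are rare. It uses a maximum-volume basis, as in [15].

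**Lemma 5.** *Let a finite matrix $M$ have rank at most $r\ge1$, and let at most a fraction $1/(400r)$ of its entries exceed $1$ in absolute value. One can set some rows and columns to zero, with the two fractions summing to at most $1/10$, so that the resulting matrix has the form $\langle w(y),\phi(\xi)\rangle$ with $\|w(y)\|\le5r$ and $\|\phi(\xi)\|\le1$.*

*Proof.* Sample $20r$ rows independently and uniformly. Keep a row if it is a combination of at most $r$ sampled rows with coefficients in $[-1,1]$. Keep a column if all its sampled entries lie in $[-1,1]$. By a union bound, the expected fraction of discarded columns is at most $1/20$.

Among any $20r+1$ rows, choose a basis of their span with maximum volume. By Cramer's rule, each remaining row has coefficients in $[-1,1]$ in this basis. So at most $r$ of these rows would be discarded if the other $20r$ were the sample. By exchangeability, the expected fraction of discarded rows is at most $r/(20r+1)<1/20$.

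Fix a sample for which the two fractions sum to at most $1/10$. Represent a kept row by its coefficient vector, of norm at most $\sqrt r$. Represent a kept column by its sampled entries, of norm at most $\sqrt{20r}$. Use zero vectors for the rest, and rescale. ∎

### 2. The lower bound

Suppose a space of dimension $r\le e^{c/\gamma}$ contains a correct score $h_y$ for each pair $(a_y,b_y)$ of Appendix B. The matrix $M_{y,\xi}=h_y(x_\xi)$ has rank at most $r$.

Entries that are regular for $(-1,-1)$ are neutral, and $\Pi_{-1,-1}$ is uniform. So the fraction of entries with $|M|>1$ is at most $\epsilon_0\le1/(400r)$. Let $M'$ be the matrix given by Lemma 5, and put $G(u,v)=\mathbb E_{\Pi_{u,v}}M'$. By (3), $G\in\mathcal G_{5r}$.

On regular neutral entries $|M'|\le1$, and everywhere $|M'|\le5r$. Hence $|G|\le1+5r\epsilon_0\le2$ on $\mathcal N$.

On entries regular for $p_+$, we have $M'\ge1$ if the row and column were kept, and $M'=0$ otherwise. Since the marginals of $\Pi_{p_+}$ are uniform,
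$$G(p_+)\ge9/10-\epsilon_0-5r\epsilon_0\ge1/2.$$
Likewise $G(p_-)\le-1/2$. Lemma 4 now gives $1\le3C\gamma\log(1+10r)$, which is false for small $c$ and $\gamma$.

### 3. The upper bound

Write $\sigma_{\gamma/2}(t)=\sum_jc_jt^j$, and let $A=\sum_j|c_j|=e^{O(1/\gamma)}$. Then $\sigma_{\gamma/2}(\langle a,x\rangle)$ is the inner product of
$$\bigoplus_j\operatorname{sign}(c_j)|c_j|^{1/2}a^{\otimes j}\qquad\text{and}\qquad\bigoplus_j|c_j|^{1/2}x^{\otimes j}.$$
Both vectors have squared norm $A$.

Round $a$ and $x$ to a $\gamma/4$-net of $\mathbb S$ with at most $(12/\gamma)^d$ points. This changes $\langle a,x\rangle$ by at most $\gamma/2$. By the Johnson–Lindenstrauss lemma, a linear map into dimension $O(A^2d\log(1/\gamma))$ preserves all the resulting inner products to within $1/8$.

We obtain functions $f_a$, in a space of that dimension, with $f_a(x)\operatorname{sign}\langle a,x\rangle\in[5/8,9/8]$ whenever $|\langle a,x\rangle|\ge\gamma$. The score $f_a-f_b$ is correct on $\mathcal X_{a,b}$. ∎

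## D. Proof of the Lower Bound in Theorem 3, and of Theorem 4

Put $B=\exp(\gamma^{-\alpha})$ and $k=\lceil C_0\gamma^{-\alpha}\rceil$, where $C_0$ is an absolute constant fixed in step 3. For small $\gamma$, we have $k\le d$.

### 1. The population $P^*$

Let $\Lambda=\log(1/(24\gamma))$. Let $(u,v)$ equal each of $p_+$ and $p_-$ with probability $\varepsilon(\alpha)$. With the remaining probability $1/(3-2\alpha)$, let $(u,v)=(t,st)$. Here $s$ is uniform on $[1/2,1]$, and $t$ independently has density $1/(2\Lambda|t|)$ on $12\gamma\le|t|\le1/2$.

Take $a,b$ orthonormal, and let $Z$ be an independent uniform unit vector orthogonal to both. Set
$$\zeta=\frac{ua+vb}8,\qquad X=X(u,v,Z)=\frac{2\zeta+(1-\|\zeta\|^2)Z}{1+\|\zeta\|^2}\in\mathbb S.$$
Since $\|\zeta\|^2\le1/128$ and $|u|,|v|\ge6\gamma$, this population is $\gamma$-separable, with potential outcomes $(\operatorname{sign}u,\operatorname{sign}v)$.

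### 2. Scores close to low-degree polynomials make many mistakes

We claim that, uniformly over measurable scores $h$ and polynomials $f$ on $\mathbb R^d$ of degree at most $k$,
$$\operatorname{err}(h)\ge\varepsilon(\alpha)-o(1)-2\,\mathbb E|h(X)-f(X)|.\tag{5}$$

Say that $f$ *fails* at a non-neutral unit if $\tau f<1/2$, and at a neutral unit if $|f|>3/2$. Where $|h-f|\le1/2$, a failure of $f$ is a mistake of $h$. Fix $\beta\in(\alpha,1)$. By Markov's inequality, it suffices to show that for small $\gamma$, conditionally on every value of $Z$, the polynomial $f$ fails with probability at least $(1-\beta)/(3-2\alpha)$.

Suppose this is false for some $Z$, and put $G(u,v)=\frac23f(X(u,v,Z))$. The points $p_\pm$ each have mass $\varepsilon(\alpha)$, so $f$ fails at neither. Thus
$$\Delta G\ge2/3.$$
Also, $|G|\le1$ on more than a fraction $\beta$ of the neutral distribution.

Let $\beta'=(\alpha+\beta)/2$ and $\delta=(\beta-\beta')/2$. Given $s$, the set
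$$A_s=\{t:\ 12\gamma\le|t|\le\tfrac12,\ |G(t,st)|\le1\}$$
has probability $\operatorname{len}(A_s)/\Lambda$. Therefore $\operatorname{len}(A_s)\ge\beta'\Lambda$ for a set of slopes of Lebesgue measure at least $\delta$. For these slopes, $A_s$ has Lebesgue measure at least $24\gamma\beta'\Lambda\ge\gamma$.

We next bound $G$ on the bidisc. The function
$$H(u,v)=\big(1+(u^2+v^2)/64\big)^kG(u,v)$$
is a polynomial of degree at most $2k$, and $|H(t,st)|\le2^k$ for $t\in A_s$. Apply (1) in $t$, and then in $s$ to the coefficient of each power of $t$. This gives
$$\|H\|_1\le(2k+1)\,2^k(40/\gamma)^{2k}(40/\delta)^{2k}.$$
On the bidisc, $|1+(u^2+v^2)/64|\ge1/2$. So $G$ is holomorphic near the bidisc and bounded on it by $e^L$, with $L=O(k\Lambda)$.

Take $\rho=\gamma\Lambda$. Removing $\{|t|<2\rho\}$ from $A_s$ reduces $\operatorname{len}(A_s)$ by at most $\log\Lambda$. Since $\log(17L)\le\alpha\Lambda+O(\log\Lambda)$ and $\beta'>\alpha$, for small $\gamma$ we have
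$$\beta'\Lambda-\log\Lambda\ge\log(17L).$$
Lemma 3 gives $|\Delta G|\le C/(\delta\Lambda)$. This tends to zero, contradicting $\Delta G\ge2/3$, and (5) follows.

### 3. Kernel scores are close to low-degree polynomials

By Schoenberg's theorem [16], a rotation-invariant kernel has the form
$$K(x,x')=\sum_j\kappa_jQ_j(\langle x,x'\rangle),\qquad\kappa_j\ge0,\quad\sum_j\kappa_j\le1.$$
Here $Q_j$ is the Gegenbauer polynomial of degree $j$ with $Q_j(1)=1$, and each term is positive semidefinite. Laplace's integral formula states that
$$Q_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\Xi\big)^j,$$
where $\Xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $1$, and at most $1/2$ when $|t|,|\Xi|\le1/4$. Concentration on the sphere gives $|Q_j(t)|\le2^{-j}+2e^{-cd}$ for $|t|\le1/4$.

For independent draws from $P^*$, we have $|\langle X,X'\rangle|\le1/32+|\langle Z,Z'\rangle|$. This exceeds $1/4$ with probability at most $2e^{-cd}$. Put $\omega(x,x')=\sup_{j>k}|Q_j(\langle x,x'\rangle)|$. For a large enough $C_0$,
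$$\mathbb E\,\omega(X,X')\le2^{-k}+4e^{-cd}\le5B^{-6}.\tag{6}$$

Split $K=K_{\le k}+K_{>k}$ by degree, and let $\mu=\sum_{j>k}\kappa_j$, so that $|K_{>k}|\le\mu\omega$. Every $g$ in the Hilbert space of $K$ splits as $g_1+g_2$, where $g_1$ is a polynomial of degree at most $k$ and $\|g_2\|_{K_{>k}}\le\|g\|_K$. The reproducing property gives
$$\mathbb E|g_2(X)|=\big\langle g_2,\ \mathbb E[\operatorname{sign}(g_2(X))K_{>k}(X,\cdot)]\big\rangle.$$
By Cauchy–Schwarz and (6),
$$\mathbb E|g_2(X)|\le\|g\|_K\sqrt{\mathbb E|K_{>k}(X,X')|}\le3\sqrt\mu\,\|g\|_K\,B^{-3}.\tag{7}$$
If $\|g\|_K\le B$, this is $o(1)$. Applying (5) with $f=w_0+g_1$ proves the lower bound in Theorem 3. ∎

### 4. Arbitrary regularization

We use the fact that the high-degree part of a kernel acts as a ridge, an effect familiar from [17]. By (6) and Markov's inequality, the event
$$\sum_{i\ne j}\omega(x_i,x_j)\le1/2$$
has probability at least $1-10B^{-4}$. It does not depend on the kernel. We claim that on this event $\mu\|\hat g\|_K^2\le2n$.

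The claim is immediate if $\mu=0$. Otherwise, diagonal dominance shows that the Gram matrix of $K_{>k}$ is at least $(\mu/2)I$, and hence so is that of $K$. There is thus a $g$ with $\|g\|_K^2\le2n/\mu$ that equals $Y_i^T$ on treated observations and $-Y_i^C$ on controls. It has $\hat R(g)=0$. Optimality of $\hat h$ gives $\lambda\|\hat g\|_K^2\le\lambda\|g\|_K^2$, proving the claim.

By (7), $\hat h$ is within $3\sqrt{2B}\,B^{-3}$ in $L^1(P^*)$ of a polynomial of degree at most $k$. Moving two thresholds at least $1/B$ apart to $\pm1$ multiplies this distance by at most $2B$. The result is still $o(1)$, so (5) proves Theorem 4. ∎

## E. Proof of the Upper Bound in Theorem 3

Fix any $\gamma$-separable population and any $\beta\in(0,\alpha)$. In this section, write
$$u=\langle a,x\rangle,\qquad v=\langle b,x\rangle,\qquad\varrho=\sqrt{(u^2+v^2)/2}\in[\gamma,1].$$
On $\mathbb S$ the Gaussian kernel equals $e^{-1}\sum_j\langle x,x'\rangle^j/j!$. Hence a polynomial $H(u,v)$ of degree $j$ has kernel norm at most $\|H\|_1\sqrt{e\,j!}$.

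### 1. A polynomial that is bounded on chosen scales

A *window* is a union $[r_1,r_1']\cup[r_2,r_2']$ with $\gamma\le r_1\le r_1'\le r_2\le r_2'\le1$, whose ratios $q_i=r_i'/r_i$ satisfy $q_1q_2=\gamma^{-\beta}$. We construct an odd polynomial $S$ with $S\ge1$ on $[\gamma,1]$ and $S\le14$ on the window.

Start with $S_0(t)=t/\gamma$. For $i=1,2$, define
$$\varphi_i(t)=\sigma_{1/q_i}(t/r_i'),\qquad J_i=\lceil64\log(4\|S_{i-1}\|_1)\rceil,$$
$$\chi_i=\sum_{j\le J_i/2}\binom{J_i}j\varphi_i^{2j}(1-\varphi_i^2)^{J_i-j},\qquad S_i=4S_{i-1}\chi_i^2+2\varphi_i.$$
Each $S_i$ is odd. Where $|\varphi_i|\le1$, the value $\chi_i$ is the probability that a $\mathrm{Bin}(J_i,\varphi_i^2)$ variable is at most $J_i/2$. Inductively, we have three bounds.

- On $[\gamma,1]$, $S_i\ge1$. Both summands are nonnegative, and either $\varphi_i\ge1/2$ or, by Markov's inequality, $\chi_i\ge1/2$.
- On $[\gamma,r_i']$, $S_i\le4S_{i-1}+2$, because $\varphi_i,\chi_i\in[0,1]$.
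- On $[r_i,r_i']$, $S_i\le3$. Here $\varphi_i^2\ge9/16$, so Hoeffding's inequality gives $\chi_i^2\le e^{-J_i/64}$.

Thus $S=S_2$ has the required properties.

By (1), $\log\|\varphi_i\|_1=O(q_i\log(1/\gamma))$. Also $\|\chi_i\|_1\le(1+2\|\varphi_i\|_1^2)^{J_i}$. Step $i$ therefore multiplies the quantity $\deg+\log\|\cdot\|_1$ by $O(q_i\log(1/\gamma))$. Consequently,
$$\deg S+\log\|S\|_1=O\big(\gamma^{-\beta}\log^3(1/\gamma)\big).$$

### 2. A score that errs only on neutral units outside the window

Let $\psi(t)$ be proportional to $\int_0^t(1-y^2/400)^{2J}dy$, with $\psi(20)=1$. It is odd and strictly increasing. Choose $J=O(\log(1/\gamma))$ so that
$$\gamma(1-\gamma^2/400)^{2J}\ge19(1-1/400)^{2J}.$$
The integral over $[0,\gamma]$ is then at least the integral over $[1,20]$. Hence $\psi(\gamma)+\psi(1)\ge1$.

Define
$$(U,V)=\frac{S(\varrho)}{\varrho}(u,v),\qquad H=\psi(U)-\psi(V).$$
Because $S$ is odd, $H$ is a polynomial in $(u,v)$. By step 1 and (1), its kernel norm is at most $\exp(O(\gamma^{-\beta}\log^5(1/\gamma)))$. For small $\gamma$, this is at most $\exp(\gamma^{-\alpha})$.

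The numbers $U,V$ have the signs of $u,v$. Both have absolute value at least $\gamma$, and one has absolute value at least $S(\varrho)\ge1$. So on every non-neutral unit,
$$\tau H=\psi(|U|)+\psi(|V|)\ge1.$$
On a neutral unit with $\varrho$ in the window, $|U|,|V|\le14\sqrt2<20$. Then $\psi(|U|)$ and $\psi(|V|)$ lie in $(0,1)$, and $|H|<1$.

### 3. Averaging three kinds of score

With $h^*$ from (2), put
$$h_+=1+\epsilon(h^*-1),\qquad h_-=-1+\epsilon(h^*+1).$$
For small $\epsilon>0$, both belong to $\mathcal F_K(1)$. The score $h_+$ can err only on harmed units, and $h_-$ only on helped units.

Identify the endpoints of $[0,1]$, and choose a uniformly random closed arc of length $\beta$. The radii $\varrho$ with $\log\varrho/\log\gamma$ in this arc almost surely form a window; if the arc does not wrap around, take the second interval to be a point. Each fixed radius lies in the window with probability $\beta$.

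Now choose each of $h_+$ and $h_-$ with probability $\varepsilon(\beta)$. With the remaining probability $1/(3-2\beta)$, choose the score $H$ of a random window. A non-neutral unit is misclassified with probability at most $\varepsilon(\beta)$. A neutral unit is misclassified with probability at most $(1-\beta)/(3-2\beta)=\varepsilon(\beta)$.

Averaging over the population, one of these scores has error at most $\varepsilon(\beta)$. This holds for all $\gamma$ below a bound depending only on $\alpha$ and $\beta$. Letting $\beta\uparrow\alpha$ completes the proof of Theorem 3. ∎
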